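# The Noise Need Not Vanish: Exact Recovery of Pose Distributions under Unknown Residual Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical orientation normalization (RECON) treats each instance as a template in a random pose plus residual noise. It recovers the pose distribution in the limit of vanishing noise. We ask what can be recovered when the noise level is fixed and the noise law is unknown. For any compact Lie group and any template satisfying an explicit rank condition, we show that there is only one ambiguity: if two models explain the same data, the noise of each contains the signal of the other as a convolution factor. It follows that template, pose distribution and noise law are identifiable whenever the noise has smaller radius than the signal, and this threshold is sharp. The pose distribution may be any law with at least three support points, and the noise coordinates may be arbitrarily dependent. We prove the same threshold for rotated molecular coordinates with smooth positive pose densities, and give a strongly consistent estimator.

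## 1 Introduction

Class-pose decompositions describe an input by invariant features and a pose in a group $G$ (Winter et al., 2022; Allingham et al., 2024). Urbano et al. (2025) use them to estimate how the poses of a class are distributed. Their model is

$$s=\rho(g)\gamma+\varepsilon,\qquad g\sim\mu,\quad \varepsilon\sim P,\tag{1}$$

where $\gamma$ is a template and the residual $\varepsilon$ has mean zero and norm below $\varepsilon'$. Their method, RECON, centers the observed poses at their Fréchet mean. Their Proposition 3.1 states that this recovers $\mu$ as the sample size grows *and* $\varepsilon'\to0$.

However, $\varepsilon$ stands for handwriting style or conformational change, and collecting more data does not shrink it. Its law is unknown and its coordinates are typically dependent. It can also point along the orbit of $\gamma$, where it imitates a change of pose. We therefore ask: **at a fixed noise level, do the data determine the pose distribution at all?**

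They do, until the noise is as large as the signal. The reason is that the Laplace transform of a distribution on an orbit satisfies many differential equations. These force any small piece of its complex zero set to determine the whole distribution, and additive noise cannot remove zeros.

**Contributions**

1. We show that exchanging signal and noise is the only ambiguity in (1) for rich templates, at any noise level (Theorem 3.1).
2. We deduce a sharp identifiability threshold (Corollary 3.2 and Proposition 3.3), and prove it separately for molecular coordinates (Theorem 3.4).
3. We give an estimator of the pose distribution and natural pose that is consistent at fixed noise (Proposition 3.5).

## 2 Preliminaries

**Rich templates.** Let $G$ be a compact Lie group, possibly finite, with an orthogonal representation $\rho$ on $\mathbb R^n$. Fix a faithful orthogonal representation $\pi$, such as the usual rotation matrices. We call $\gamma\in\mathbb R^n$ *rich* if every polynomial of degree at most seven in the entries of $\pi(g)$ is an affine function of $\rho(g)\gamma$. For images under $SO(2)$, this says that the angular frequencies $1,\dots,7$ all occur in $\gamma$. A rich template has trivial stabilizer.

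**Transforms and size.** For a measure or distribution $u$ on $\mathbb R^n$, write

$$L_u(\zeta)=\int e^{\zeta\cdot x}\,du(x),\qquad \zeta\in\mathbb C^n .$$

If $u$ has compact support, $K(u)$ is the convex hull of the support and $h_u(\xi)=\max_{x\in K(u)}\xi\cdot x$. The *radius* $r(u)$ is the radius of the smallest closed ball containing the support. Noise bounded by $\varepsilon'$ has $r(P)\le\varepsilon'$. Appendix A collects the analytic facts we use.

## 3 Method

### 3.1 Problem statement

A *model* is a triple $(\gamma,\mu,P)$ as in (1), with $\varepsilon$ independent of $g$. We assume that $P$ has mean zero and that $L_P$ is finite everywhere, which includes bounded and Gaussian noise. The *signal law* $\sigma$ is the law of $\rho(g)\gamma$, and the *data law* is $\sigma*P$. A model is rich if its template is.

The models $(\gamma,\mu,P)$ and $(\rho(h)^{-1}\gamma,\mu h,P)$, for $h\in G$, are called *equivalent*. This is the freedom that Fréchet centering removes. For templates with trivial stabilizer, two models are equivalent exactly when their signal laws and noise laws agree.

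**Why centering is not enough.** Suppose $G$ is connected, $\operatorname{supp}\mu\ne G$, and $\operatorname{supp}P$ contains a neighborhood of $0$. Let $\psi$ be any continuous equivariant pose estimator. The support of the law of $\psi(s)$ contains $U\psi(\gamma)$ for some open $U\supset\operatorname{supp}\mu$, so it has larger Haar measure than $\operatorname{supp}\mu$. Hence no translate of that law equals $\mu$.

### 3.2 Recovering symmetries at a fixed noise level

Our main result describes every way in which two rich models can explain the same data. All proofs are in Appendix B.

**Theorem 3.1 (Exchange is the only ambiguity).** *Let $(\gamma_1,\mu_1,P_1)$ and $(\gamma_2,\mu_2,P_2)$ be rich models with the same data law, and suppose $\operatorname{supp}\mu_1$ has at least three points. Then either the models are equivalent, or there is an entire function $H$ with*

$$L_{P_1}=H\,L_{\sigma_2},\qquad L_{P_2}=H\,L_{\sigma_1}.\tag{2}$$

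**Interpretation.** If an observation is the sum of two independently posed objects, either one can be called the signal. At the level of transforms, (2) says that nothing else can go wrong. In particular, noise that is too small to hold a copy of the signal causes no ambiguity.

**Corollary 3.2 (Identifiability).** *In Theorem 3.1, suppose that $P_1,P_2$ have compact support. The models are equivalent if either*

1. *$r(P_2)<r(\sigma_1)$, as when the noise is known to be bounded by some $\varepsilon'<r(\sigma_1)$; or*
2. *$r(P_i)<r(\sigma_i)$ for $i=1,2$.*

*Both criteria remain valid if each noise has an additional independent centered Gaussian term with unknown covariance, the radii referring to the bounded terms.*

*Moreover, for each $\delta>0$, a compactly supported data law has only finitely many inequivalent rich models with at least three poses and $r(\sigma)\ge\delta$.*

**Proposition 3.3 (Sharpness).** *Let $\gamma$ have trivial stabilizer and let $\mu$ have infinite support. There are inequivalent models $(\gamma,\mu,P)$ and $(\gamma,\mu',P')$ with the same data law and*

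$$r(P)=r(P')=r(\sigma)=r(\sigma').$$

*Here $\mu'$ has a smooth positive density with respect to $\mu$. If $\mu$ is Haar measure, both noises have norm exactly $r(\sigma)$.*

### 3.3 Molecular conformations

Let $SO(3)$ act on coordinate matrices $\gamma\in\mathbb R^{3\times m}$ by left multiplication, with the Frobenius norm. These templates are never rich, and Corollary 3.2 can fail for them.

To see this, fix an axis, let $R_\varphi$ be the rotation about it, and split $\gamma=\gamma_\parallel+\gamma_\perp$ accordingly. Take the four equally likely angles $\pm\delta,\ \pi\pm\delta$, with no noise. The same data arise from the template $\gamma_\parallel+\cos\delta\,\gamma_\perp$, the two angles $0,\pi$, and the arbitrarily small noise $\pm\sin\delta\,R_{\pi/2}\gamma_\perp$.

A smooth positive pose density restores the sharp threshold, which here is $r(\sigma)=\|\gamma\|$.

**Theorem 3.4 (Molecules).** *Consider two such models with the same data law and compactly supported noise. Suppose both templates have rank three and both pose distributions have positive $C^4$ densities. If $r(P_2)<\|\gamma_1\|$, the models are equivalent.*

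Labeling the models so that $\|\gamma_1\|\ge\|\gamma_2\|$ shows that it also suffices to have $r(P_i)<\|\gamma_i\|$ for $i=1,2$.

### 3.4 Inferring symmetries from samples

Let $\Theta$ be one of two classes:

- the rich models with at least three poses and $r(P)<r(\sigma)$;
- the molecular models with rank-three template, $r(P)<\|\gamma\|$, and a positive density with Lipschitz fourth derivatives.

Measures are compared in the Wasserstein distance $W_1$. Either class is an increasing union of compact sets $\Theta_j$ (Appendix B.5). Fréchet means refer to a fixed bi-invariant metric on $G$.

> **Algorithm 1: Deconvolution followed by normalization**
>
> 1. Form the empirical law $\hat Q_N$ of $N$ independent samples.
> 2. Find the least $j\le N$ such that some model in $\Theta_j$ has data law within $1/\log N$ of $\hat Q_N$. Let $(\hat\gamma,\hat\mu,\hat P)$ be any such model, or an arbitrary model if none exists.
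> 3. Compute a Fréchet mean $\hat\Gamma$ of $\hat\mu$.
> 4. Return $(\rho(\hat\Gamma)\hat\gamma,\ \hat\mu\hat\Gamma^{-1},\ \hat P)$.

**Proposition 3.5 (Consistency at fixed noise).** *If $(\gamma,\mu,P)\in\Theta$, then almost surely the output converges to its equivalence class. If the identity is the unique Fréchet mean of $\mu$, the output converges to $(\gamma,\mu,P)$.*

The algorithm does not need to know the noise level.

## 4 Related work

**Pose distributions and orbit recovery.** The model and the centering step are due to Urbano et al. (2025). We replace their condition $\varepsilon'\to0$ by $\varepsilon'<r(\sigma)$, using a different estimator. Multi-reference alignment also studies (1), including unknown pose distributions, but with Gaussian noise (Abbe et al., 2019). Recent work there takes the noise covariance as known (Balanov et al., 2026; Sharon and Xu, 2026).

**Deconvolution with unknown noise.** The closest results are those of Gassiat et al. (2022), extended to spheres by Capitao-Miniconi and Gassiat (2022) and to other supports by Capitao-Miniconi et al. (2023). They also work with transforms on complex space. They require the noise to split into two independent blocks of coordinates, whereas we allow arbitrary dependence. On the other hand, they allow heavy-tailed noise and obtain rates, so neither result contains the other.

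**Zeros of transforms.** Separating convolution factors by their complex zero sets is the zero-sheet idea of Lane and Bates (1987). Uniqueness theorems of this kind usually assume that a transform is irreducible (Sanz and Huang, 1984), and geometric conditions for irreducibility are hard to obtain (Bianchi, 2013, Section 7). We instead prove that the transforms of different signal laws share no zero hypersurface (Proposition B.2). To our knowledge, this and the resulting threshold are new.

## 5 Examples

**Imaging.** Let $SO(2)$ act on band-limited images, and let $\gamma$ contain the angular frequencies $1,\dots,7$. For poses uniform on $\pm60^\circ$, as in the RECON experiments, the threshold satisfies $r(\sigma)\ge\frac12\|\gamma-\rho(120^\circ)\gamma\|$. For any pose distribution with full support, it equals $\|\gamma-\bar\gamma\|$, where $\bar\gamma$ is the rotational average.

**Volumes and molecules.** Expand a volume in spherical harmonics on concentric shells. It is rich for $SO(3)$ if, for each $1\le\ell\le7$, its matrix of degree-$\ell$ coefficients has rank $2\ell+1$. This is generic with at least 15 shells. For atomic coordinates, Theorem 3.4 covers every nonplanar molecule with any matrix-Fisher pose distribution.

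## 6 Limitations and future work

We have shown that the pose distribution survives unknown noise of any radius below that of the signal.

**Limitations.** Independence of noise and pose is essential. If the residual rotates with the object, as in $s=\rho(g)(\gamma+\varepsilon)$, a small random rotation can be moved between $g$ and $\varepsilon$, and identifiability fails at arbitrarily small noise levels. Algorithm 1 is not computationally efficient, and we prove no convergence rate. We have not optimized the degree seven, and Theorem 3.4 does not cover planar molecules.

## A Background

**(A1) Division** (Malgrange, 1956; Hörmander, 1983, Section 16.2). If $u,v$ are nonzero compactly supported distributions and $L_u/L_v$ is entire, then $h_u-h_v$ is the support function of a compact convex set. In particular, $K(u)$ contains a translate of $K(v)$.

**(A2) Paley–Wiener–Schwartz** (Hörmander, 1983, Theorem 7.3.1). An entire function bounded in modulus by $e^{h_u(\operatorname{Re}\zeta)}$ is the transform of a distribution supported in $K(u)$.

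**(A3) Poisson inequality** (Koosis, 1988, Chapter III). If $F\not\equiv0$ is entire and bounded on $\operatorname{Re}z\ge0$, then $\log|F(it)|/(1+t^2)$ is integrable and

$$\log|F(1)|\le\frac1\pi\int_{\mathbb R}\frac{\log|F(it)|}{1+t^2}\,dt .$$

A *hypersurface* below is a connected, locally closed complex submanifold of codimension one. We also use Riemann's theorem that holomorphic functions extend across analytic sets of codimension at least two.

## B Proofs

### B.1 Moments along the zero set

Let $A$ be the space of complex affine functions on $\mathbb R^n$. The complex polynomials of degree at most $k$ in $\pi(g)$ form a bi-invariant space of functions on $G$. By Peter–Weyl, this space is a sum of full isotypic components. Let $A_k$ be the sum of the isotypic components of $A$ of those types. It contains the constants, is closed under conjugation, and **does not depend on the template**.

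Fix a rich model and put $X=\operatorname{supp}\sigma$. Let $\mathcal P_k\subset C(X)$ consist of the polynomials of degree at most $k$ in $\pi(g)$, viewed as functions of $\rho(g)\gamma$. The map $a\mapsto(g\mapsto a(\rho(g)\gamma))$ is equivariant, so richness gives

$$A_k|_X=\mathcal P_k\qquad(k\le7).$$

Products of spaces denote spans of products, so that $\mathcal P_k\mathcal P_l=\mathcal P_{k+l}$. The union of the $\mathcal P_k$ is dense in $C(X)$ by Stone–Weierstrass.

For $a\in A$, set

$$\ell_a(f)=\int fe^a\,d\sigma,\qquad \Lambda(a)=\ell_a(1).$$

Thus $\Lambda(c+\zeta\cdot x)=e^cL_\sigma(\zeta)$, and the derivative of $\ell_a(f)$ in a direction $t\in A$ is $\ell_a(tf)$.

**Lemma B.1.** *Suppose $\Lambda$ vanishes on a hypersurface $Z\subset A$. Then there is a point of $Z$ at which $d\Lambda\ne0$ and the map*

$$Z\to\{w\in\mathcal P_3^*:w(1)=0\},\qquad a\mapsto\ell_a|_{\mathcal P_3},$$

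*is a submersion.*

*Proof.* The zero set of $\Lambda$ is invariant under adding constants and has empty interior. Hence $1\in T_aZ$ for all $a\in Z$.

Suppose $A_1\subset T_aZ$ for all $a\in Z$. Then $\Lambda$ vanishes on an open subset of some $a+A_1$. Repeated differentiation gives $\ell_a(\mathcal P_k)=0$ for all $k$, so $\sigma=0$, which is false. We may therefore shrink $Z$ so that $T_aZ+A_1=A$ at every point.

Write $T=T_aZ|_X$. Then $\mathcal P_7\subset T+\mathcal P_1$ and $1\in T$. For $d\ge1$,

$$\mathcal P_{d+1}=\mathcal P_{d-1}\mathcal P_2\subset\mathcal P_{d-1}T+\mathcal P_d\subset\mathcal P_dT,$$

and so

$$\mathcal P_{d+7}\subset\mathcal P_dT+\mathcal P_{d+1}\subset\mathcal P_dT.\tag{3}$$

We claim that, for some $a\in Z$, no nonzero $p\in\mathcal P_3$ satisfies $\ell_a(p\,\mathcal P_7)=0$. Suppose otherwise. On a small open subset of $Z$ where this pairing has maximal rank, choose a nonzero such $p=p(a)$ depending holomorphically on $a$. We prove by induction that, throughout this subset,

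$$\ell_a(p^j\,\mathcal P_{4j+3})=0\qquad(j\ge1).\tag{4}$$

The case $j=1$ is the assumption. Given (4) and $q\in\mathcal P_{4j}$, we have $pq\in\mathcal P_{4j+3}$, so $\ell_a(p^{j+1}q)=0$. Differentiating along $t\in T_aZ$ gives

$$\ell_a(p^{j+1}qt)=-(j+1)\,\ell_a\big(p^j(\partial_tp)\,q\big)=0,$$

because $\partial_tp\in\mathcal P_3$. By (3), $\ell_a(p^{j+1}\mathcal P_{4j+7})=0$, which completes the induction.

Now fix $a$ and $q\in\mathcal P_d$ with $d\ge1$. For $j\ge d$ we have $\bar p^{\,j}q\in\mathcal P_{4j}$, so (4) gives $\ell_a(|p|^{2j}q)=0$. On any interval $[0,M]$, the function $y$ is a uniform limit of polynomials divisible by $y^d$. Hence $\ell_a(|p|^2q)=0$. Since $q$ was arbitrary, $|p|^2e^a\sigma=0$. Thus $p=0$ on $X$, a contradiction.

Take $a$ as in the claim. The choice $p=1$ shows that $d\Lambda(a)\ne0$, so $T_aZ=\{t:\ell_a(t)=0\}$. By the claim, $t\mapsto\ell_a(t\,\cdot)$ maps $A$ onto $\mathcal P_3^*$. It therefore maps $T_aZ$ onto $\{w:w(1)=0\}$. ∎

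### B.2 A piece of the zero set determines the signal

**Proposition B.2.** *Let $\sigma_1,\sigma_2$ be signal laws of rich models, with supports $X_1,X_2$, and let $|X_1|\ge3$. If $L_{\sigma_1}$ and $L_{\sigma_2}$ vanish on a common hypersurface, then $\sigma_2$ is a translate of $\sigma_1$.*

*Proof.* Let $\Lambda$ and $\tilde\Lambda$ be the functions on $A$ associated with $\sigma_1$ and $\sigma_2$. They vanish on a common hypersurface $Z$. By Lemma B.1, we may shrink $Z$ so that both vanish simply there. Then

$$\tilde\Lambda=e^\phi\Lambda$$

on a connected neighborhood of $Z$, with $\phi$ holomorphic. Subscripts on $\Lambda,\tilde\Lambda,\phi$, and on $\psi$ below, denote directional derivatives.

Call a function on $Z$ a *linear form* if it equals $\Lambda_c|_Z$ for some $c\in A_3$. By Lemma B.1, the linear forms generate a polynomial ring whose degree-one part is $A_3|_{X_1}$ modulo constants. In particular, $\Lambda_c|_Z=0$ exactly when $c$ is constant on $X_1$.

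The set $\pi(G)$ lies on a sphere, so it contains no three collinear points. Hence $\dim A_1|_{X_1}\ge3$. For every $p\in A_1$ that is nonconstant on $X_1$, there is thus a $p'\in A_1$ such that $\Lambda_p,\Lambda_{p'}$ are independent linear forms. Such $p$ span $A_1$.

For $p\in A_1$, choose $q,c\in A_3$ equal to $p^2,p^3$ on $X_1$. Choose $\tilde q,\tilde c\in A_3$ equal to $p^2,p^3$ on $X_2$. Then

$$\Lambda_{pp}=\Lambda_q,\qquad\Lambda_{ppp}=\Lambda_c,\qquad\tilde\Lambda_{pp}=\tilde\Lambda_{\tilde q},\qquad\tilde\Lambda_{ppp}=\tilde\Lambda_{\tilde c}.\tag{5}$$

Substituting $\tilde\Lambda=e^\phi\Lambda$ in the second-order equations gives

$$2\phi_p\Lambda_p+(\phi_{pp}+\phi_p^2-\phi_{\tilde q})\Lambda=\Lambda_{\tilde q-q}.\tag{6}$$

*Step 1: $\phi_p$ is constant on $Z$.* By (6), $E(p)=\phi_p\Lambda_p|_Z$ is a linear form. Expanding $E(p+p')$ shows that, on $Z$,

$$E(p)\Lambda_{p'}^2+E(p')\Lambda_p^2=\big(E(p+p')-E(p)-E(p')\big)\Lambda_p\Lambda_{p'}.$$

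If $\Lambda_p,\Lambda_{p'}$ are independent, unique factorization shows that $\Lambda_p$ divides $E(p)$. So $\phi_p|_Z$ is a constant $b(p)$. By linearity this holds for all $p\in A_1$, and $b$ is linear. Equation (6) on $Z$ now shows that $\tilde q-q-2b(p)p$ equals a constant $\kappa$ on $X_1$.

*Step 2: $\phi_p-b(p)$ vanishes to second order on $Z$.* Write $\phi_p-b(p)=\lambda(p)\Lambda$, with $\lambda(p)$ holomorphic. On $Z$,

$$\lambda(p)\Lambda_{p'}=\phi_{pp'}=\lambda(p')\Lambda_p .\tag{7}$$

The third-order equations in (5), restricted to $Z$, give

$$\Lambda_c+3b(p)\Lambda_q+3\big(\phi_{pp}+b(p)^2\big)\Lambda_p=\Lambda_{\tilde c}.$$

Hence $F(p)=\lambda(p)\Lambda_p^2|_Z$ is a linear form. By (7), $F(p)\Lambda_{p'}^3=F(p')\Lambda_p^3$. If $\Lambda_p,\Lambda_{p'}$ are independent, the cubic $\Lambda_p^3$ divides $F(p)$, which forces $F(p)=0$. So $\lambda(p)$ vanishes on $Z$.

*Step 3: $\phi_p=b(p)$ identically.* This is the order count familiar from the singularity analysis of Burgers' equation (Weiss et al., 1983). Let $p$ be nonconstant on $X_1$, and put $\psi=\phi_p-b(p)$. By Step 1, equation (6) becomes

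$$\psi_p+2\psi\Lambda_p/\Lambda+(\psi+b(p))^2-\phi_{\tilde q}=\kappa .$$

Differentiating in the direction $p$ gives

$$\psi_{pp}+2(\psi\Lambda_p/\Lambda)_p=\psi_{\tilde q}-2(\psi+b(p))\psi_p .\tag{8}$$

Suppose $\psi\not\equiv0$. Locally write $\psi=u\Lambda^k$ with $u|_Z\not\equiv0$. Step 2 gives $k\ge2$. The right side of (8) is divisible by $\Lambda^{k-1}$. Modulo $\Lambda^{k-1}$, the left side is

$$(k-1)(k+2)\,u\,\Lambda_p^2\,\Lambda^{k-2}\ne0 .$$

This contradiction shows that $\psi\equiv0$.

*Step 4: the laws are translates.* By Step 3, linearity and analytic continuation,

$$\tilde\Lambda(a+p)\,\Lambda(a)=e^{b(p)}\Lambda(a+p)\,\tilde\Lambda(a)\qquad(a\in A,\ p\in A_1).\tag{9}$$

Let $\Pi$ be the linear map whose coordinates form a real basis of the linear functions in $A_1$. It is injective on each $X_i$, because it determines $\pi(g)$. For real $a$, let $\sigma_i^a$ be the probability measure proportional to $e^a\sigma_i$.

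By (9), $b$ is real on real functions, and $\Pi_*\sigma_2^a$ is the translate of $\Pi_*\sigma_1^a$ by a vector $\beta$ independent of $a$. Thus $\Pi(Sx)=\Pi x+\beta$ defines a homeomorphism $S:X_1\to X_2$ with $S_*\sigma_1^a=\sigma_2^a$ for all real $a$.

Comparing with the case $a=0$ shows that $e^{a\circ S}\sigma_1$ is proportional to $e^a\sigma_1$. So $a(Sx)-a(x)$ is constant on $X_1$ for every real affine $a$. Therefore $S$ is a translation. ∎

### B.3 Identifiability and sharpness

**Proof of Theorem 3.1.** We have $L_{\sigma_1}L_{P_1}=L_{\sigma_2}L_{P_2}$. If $L_{\sigma_1}$ and $L_{\sigma_2}$ vanish on a common hypersurface, then $\sigma_2$ is a translate of $\sigma_1$ by Proposition B.2. Both noises have mean zero, so $\sigma_1=\sigma_2$, and then $P_1=P_2$.

Otherwise the common zero set has codimension at least two. The function $H=L_{P_2}/L_{\sigma_1}=L_{P_1}/L_{\sigma_2}$ is holomorphic outside that set, so it extends to an entire function. ∎

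**Proof of Corollary 3.2.** For inequivalent models, (2) and (A1) give $r(P_2)\ge r(\sigma_1)$ and $r(P_1)\ge r(\sigma_2)$. These contradict each criterion. Gaussian transforms have no zeros, so they do not affect divisibility.

For the last assertion, let $\sigma_1,\dots,\sigma_k$ come from inequivalent models with data law $Q$. Their transforms divide $L_Q$, and by the preceding proof no two share a zero hypersurface. Hence their product divides $L_Q$. By (A1), $K(Q)$ contains a translate of $K(\sigma_1)+\dots+K(\sigma_k)$. The sum of a convex set's widths along the coordinate axes is additive under Minkowski sums and is at least its radius. So $k\delta$ is at most this sum for $K(Q)$. ∎

**Proof of Proposition 3.3.** Smooth functions span an infinite-dimensional subspace of $L^2(\mu)$. Choose a smooth real $\chi$, nonzero in $L^2(\mu)$, with $|\chi|<1$ and orthogonal to all affine functions of $\rho(g)\gamma$. Set $\mu'=(1+\chi)\mu$.

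The signal laws $\sigma\ne\sigma'$ have the same support and the same mean $m$. Take $P=\delta_{-m}*\sigma'$ and $P'=\delta_{-m}*\sigma$. Then $\sigma*P=\sigma'*P'$, and the four radii agree.

If $\mu$ is Haar measure, $m$ is fixed by $G$. The orbit then lies on a sphere about its mean $m$, and the radius of that sphere is $r(\sigma)$. ∎

### B.4 Molecules

We pass to high frequencies, where each signal law reduces to a measure on the vertices of a tetrahedron. The first lemma is classical in the factorization of exponential sums (cf. Ritt, 1927).

**Lemma B.3.** *Let $\alpha=\sum_{j=0}^3a_j\delta_{x_j}$, with affinely independent $x_j$ and nonzero complex $a_j$. The zero set of $L_\alpha$ is a connected submanifold on which $dL_\alpha\ne0$.*

*Proof.* After a complex affine change of coordinates and division by a nonvanishing factor, $L_\alpha$ becomes $1+e^{z_1}+e^{z_2}+e^{z_3}$. Its differential never vanishes.

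Apart from the unused coordinates, its zero set is a $\mathbb Z^3$-covering of the connected set $Y=\{y\in(\mathbb C^*)^3:1+y_1+y_2+y_3=0\}$. For each $j$, there is a small loop in $Y$ on which $y_j$ winds once about $0$ and the other coordinates do not wind. The covering is therefore connected. ∎

The second lemma takes a nonzero high-frequency limit of the noise without enlarging its support. It is a variant of the limits at infinity in Hörmander (1983, Section 16.3).

**Lemma B.4.** *Let $P_1,P_2$ be compactly supported probability measures and let $\theta$ be a unit vector. There are $\eta_k\in\mathbb R^n$ and $c_k>0$, with $|\eta_k|\to\infty$ and $\eta_k/|\eta_k|\to\theta$, such that*

$$c_kL_{P_j}(\zeta+i\eta_k)\to L_{u_j}(\zeta)\qquad(j=1,2).$$

*Here $u_j$ is a distribution supported in $K(P_j)$, and $u_1,u_2$ are not both zero.*

*Proof.* Put $M(\eta)=\max_j|L_{P_j}(i\eta)|\le1$. Applying (A3) to $e^{-zh_{P_1}(\theta)}L_{P_1}(z\theta)$ shows that $t^{-2}\log M(t\theta)$ is integrable at infinity. Since $1/(t\log t)$ is not, there are $T_k\to\infty$ and $\epsilon_k\downarrow0$ with

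$$-\log M(T_k\theta)\le B_k:=\epsilon_k^2T_k/\log T_k .$$

Let $\delta_k=\epsilon_k/\log T_k$, and let $\eta_k$ maximize $M(\eta)e^{-\delta_k|\eta-T_k\theta|}$. The maximum is at least $e^{-B_k}$. Hence $|\eta_k-T_k\theta|\le\epsilon_kT_k$ and $M(\eta_k)\ge e^{-B_k}$. With $c_k=1/M(\eta_k)$, we obtain

$$\log\big(c_kM(\eta_k+\eta)\big)\le\min(\delta_k|\eta|,B_k).$$

For real $\xi,\eta$, apply (A3) to $z\mapsto c_ke^{-zh_{P_j}(\xi)}L_{P_j}(z\xi+i\eta+i\eta_k)$. Splitting the integral at $|t|=T_k$ gives

$$\log\big|c_kL_{P_j}(\xi+i\eta+i\eta_k)\big|\le h_{P_j}(\xi)+\delta_k|\eta|+\delta_k|\xi|\log(1+T_k^2)+B_k/T_k .$$

The last three terms tend to zero locally uniformly. By Montel's theorem, a subsequence converges for both $j$. The limits satisfy the bound in (A2), and one of them has modulus $1$ at the origin. ∎

**Proof of Theorem 3.4.** *Critical points.* Call $\theta\in\mathbb R^{3\times m}$ regular for $\gamma$ if $\theta\gamma^\top$ has distinct nonzero singular values. Since $\gamma$ has rank three, the map $\theta\mapsto\theta\gamma^\top$ is onto, and regular $\theta$ form a dense open cone.

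Write $\theta\gamma^\top=USV^\top$, with $U,V\in SO(3)$ and $S=\operatorname{diag}(s_1,s_2,s_3)$. For $R=UOV^\top$ we have $\theta\cdot R\gamma=\operatorname{tr}(SO)$. This function of $O$ is critical exactly when $SO$ is symmetric. In that case $(SO)^2=S^2$, so $SO$ commutes with $S^2$, and $O$ is diagonal.

The critical points are thus $R_J=UJV^\top$, where $J$ ranges over the four diagonal rotations. They are nondegenerate, because the Hessian eigenvalues are proportional to $s_aJ_{aa}+s_bJ_{bb}\ne0$ for $a<b$.

The four points $R_J\gamma$ are affinely independent, have norm $\|\gamma\|$, and sum to zero. They form a tetrahedron with barycenter $0$ and radius $\|\gamma\|$.

*High-frequency limit.* Take a unit $\theta$ that is regular for both templates, and take $\eta_k$ from Lemma B.4. Let $f_j$ be the pose densities. We apply stationary phase (Hörmander, 1983, Theorems 7.7.1 and 7.7.5), which holds uniformly for directions near $\theta$. Along a subsequence on which the phase factors converge,

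$$|\eta_k|^{3/2}L_{\sigma_j}(\zeta+i\eta_k)\to L_{\alpha_j}(\zeta).$$

Here $\alpha_j$ is a complex measure on the vertices of the $j$-th tetrahedron. Up to a universal positive constant, its weight at $R_J\gamma_j$ has modulus $f_j(R_J)\,|\det\operatorname{Hess}(R_J)|^{-1/2}$.

Passing to the limit in $L_{\sigma_1}L_{P_1}=L_{\sigma_2}L_{P_2}$ gives

$$L_{\alpha_1}L_{u_1}=L_{\alpha_2}L_{u_2}.$$

In particular, both $u_j$ are nonzero.

*The orbits agree.* Let $Z_j$ be the zero set of $L_{\alpha_j}$. By Lemma B.3, either $L_{u_2}$ or $L_{\alpha_2}$ vanishes identically on $Z_1$. In the first case $L_{\alpha_1}$ divides $L_{u_2}$, and (A1) gives $r(P_2)\ge\|\gamma_1\|$, contrary to assumption.

So $Z_1\subset Z_2$. Both are closed connected submanifolds of the same dimension, so $Z_1=Z_2$. Each $L_{\alpha_j}$ then divides the other, and by (A1) the tetrahedra are translates. They have the same barycenter, so they coincide. Hence $\gamma_1$ and $\gamma_2$ lie on one orbit.

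*The densities agree.* Replace the second model by an equivalent one with $\gamma_2=\gamma_1$, and repeat the argument for each regular unit $\theta$. Now $\alpha_1$ and $\alpha_2$ have the same four atoms. In the variables $y_J=e^{\zeta\cdot R_J\gamma_1}$, the equality $Z_1=Z_2$ says that their weights define the same projective hyperplane. The weights are therefore proportional, so $f=f_1/f_2$ takes the same value at all four $R_J$.

Every pair $U,V$ occurs, so $f(R\,VJV^\top)=f(R)$ for all $R,V,J$. Half-turns generate $SO(3)$, so $f$ is constant and equals $1$. Thus $\sigma_1=\sigma_2$, and then $P_1=P_2$. ∎

### B.5 Consistency

**Compact exhaustion.** Rich templates and rank-three templates form open sets. Probability measures on a fixed compact set form a compact space. So do the densities that are bounded below by $1/j$ and have $C^{4,1}$ norm at most $j$. Having at least three support points is an open condition.

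The radius is lower semicontinuous. Hence the condition

$$\{r(P)<r(\sigma)\}=\bigcup_{t\in\mathbb Q}\{r(P)\le t\}\cap\{r(\sigma)>t\}$$

defines a countable union of closed sets. It follows that $\Theta$ is a countable union of compact sets.

**Proof of Proposition 3.5.** Partition the support of the data law $Q$ into $O((\log N)^n)$ cells of diameter at most $1/(2\log N)$. Hoeffding's inequality and Borel–Cantelli show that, almost surely, $W_1(\hat Q_N,Q)\le1/\log N$ for all large $N$.

If the true model belongs to $\Theta_{j_0}$, the selected model therefore eventually belongs to $\Theta_{j_0}$, and its data law is within $2/\log N$ of $Q$. By compactness, every subsequence of selected models has a limit point in $\Theta_{j_0}$, and that limit has data law $Q$. By Corollary 3.2 or Theorem 3.4, it is equivalent to the true model. Since $G$ is compact, the normalized outputs also converge to this equivalence class.

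Any limit of the normalized pose distributions has the form $\mu h$. It has the identity as a Fréchet mean, because Fréchet functions converge uniformly. If the identity is the unique Fréchet mean of $\mu$, then $h$ is the unique Fréchet mean of $\mu h$. So $h$ is the identity, and the output converges to $(\gamma,\mu,P)$. ∎
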